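\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic,xspace,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ouralg}{\textsf{RT}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\tp}{\widetilde{\mathbf{p}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}

\title{A Square-Root Law for Detecting Colluding EVs\\ with Untrusted Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group testing guided by untrusted machine-learned predictions has been proposed for finding malicious electric vehicles (EVs) in a vehicle-to-grid system with one sensor. The existing analysis assumes that a malicious EV triggers the sensor whenever it is tested. We allow the malicious EVs to collude and hide: they see which of them are connected, and they need look abnormal only when all of them are. Suppose that each of $n$ drivers is malicious independently with probability $p_i\le 1/2$, that $d=\sum_i p_i\ge\ln n$, and that the operator must expel exactly the malicious drivers with probability $1-\delta$ against every coalition. For every fixed sensor with finitely many readings, as $n\to\infty$ and $\delta\to0$, we prove that the optimal expected number of adaptive tests is
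\[
\Big(\frac{2\pi^2}{\Delta^2}+o(1)\Big)\Big(\sum_i p_i\sqrt{\ln\frac{d}{\delta p_i}}\Big)^2 ,
\]
where $\Delta>0$ is the Fisher distance between normal and abnormal readings. This cost is not determined by $d$ and the entropy, even up to a constant factor. In the same regime, distrusting the advice costs nothing to first order. An algorithm that uses only the ranking of the predictions is minimax optimal, within an arbitrarily small relative error, for every bound on the KL prediction error simultaneously.
\end{abstract}

\section{Introduction}

A vehicle-to-grid (V2G) system relies on parked electric vehicles (EVs) to return the power that they have promised. Metering every charger is expensive. Wu, Wang and Li~\cite{wwl} therefore suggest connecting selected groups of EVs and watching a single sensor at the substation. A machine learning (ML) model predicts which drivers are malicious. They ask how many tests are needed when the predictions are right, and how much is lost when they are wrong.

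Their model is the usual one in group testing: the reading is abnormal exactly when some malicious EV is connected. This describes a faulty device, but a malicious driver need not act this way. An EV is left out of a test by disconnecting it, which its driver can observe. If the malicious drivers communicate, they know that a test is under way as soon as one of them is disconnected, and they can choose the reading that suits them. Their one limitation is that a test connecting all of them looks like ordinary operation. A coalition that behaves normally even then does no observable harm.

We determine the optimal number of tests against such drivers, including the leading constant, as a function of the prior, the prediction error and the sensor.

\subsection{Previous Work}

For ``OR'' tests and independent non-identical priors, the number of tests is governed by the entropy~\cite{priorstats,kealy}. The algorithm \textsf{GTUA} of~\cite{wwl} combines a prior-based procedure with binary splitting in order to tolerate wrong predictions. These guarantees all rely on a negative test clearing its pool.

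With an ideal binary sensor, our constraint on the coalition is the marking assumption of fingerprinting~\cite{bs}. Expelling drivers between tests corresponds to dynamic traitor tracing~\cite{ft}. For $d$ colluders among $n$ users, Tardos~\cite{tardos} constructed codes of length $O(d^2\log(n/\delta))$. Huang and Moulin~\cite{hm} obtained the capacity asymptotics that correspond to length $2d^2\ln n$, and Oosterwijk, \v{S}kori\'c and Doumen~\cite{osd} gave a matching score function. Laarhoven et al.~\cite{dyn} trace the entire coalition in about $(\pi^2/2)d^2\ln(n/\delta)$ rounds. Laarhoven~\cite{wald} studies optimality among sequential schemes whose code is fixed in advance. Steinke and Ullman~\cite{su} give interactive codes that tolerate errors.

These fingerprinting results treat all users alike. For a uniform prior and an ideal sensor, our formula reduces to the familiar $2d^2\ln(n/\delta)$. Our subject is the dependence on the prior, the advice and the sensor, for which we know of no earlier sharp result.

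Several of our tools are borrowed. The random pools are those of~\cite{tardos}. Expulsion at a score threshold, with several scores per user when the coalition size is unknown, comes from~\cite{dyn}. Fisher geometry appears in the capacity computations of~\cite{hm,boesten}. The use of a private mechanism as an attack appears in~\cite{buv}, and accounting for privacy loss person by person appears in~\cite{fz}.

\subsection{Contributions}

Our contributions are as follows. Items (1) and (2) assume a fixed sensor with finitely many readings, independent priors with $p_i\le1/2$ and $d\ge\ln n$, and $\delta\to0$.

(1) We prove the \emph{square-root law} displayed in the abstract (Theorem~\ref{thm:main}). The optimal cost is the product of a constant of the sensor and a functional of the prior.

(2) We determine the minimax cost at every level of KL prediction error. One algorithm, Ranked Tracing (\ouralg), attains all these values within a factor $1+\eps$, for any chosen $\eps>0$. It knows neither the error nor $d$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:tradeoff}).

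(3) We bound the cost of \ouralg for every individual coalition and strategy, with no prior (Theorem~\ref{thm:upper}). Its pools can be drawn offline. Feedback is used only to remove expelled drivers and to stop.

(4) We construct one attack that gives the matching lower bound against all adaptive algorithms (Theorem~\ref{thm:lower}). Members take part in proportion to the square root of the evidence needed to expel them. A random regrouping prevents the operator from concentrating on a few of them.

\section{Problem Formulation}\label{sec:model}

There are $n$ drivers, and an unknown set $S\subseteq[n]$, the \emph{coalition}, is malicious. The other drivers are \emph{honest}. In a test, the operator connects a pool of drivers and obtains a reading from a finite set $\cY$. Between tests it may \emph{expel} drivers, one at a time. Expulsions are announced and permanent, and expelled drivers are never connected again. The operator may randomize and may adapt to earlier readings.

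\textbf{Colluding EV Detection Model.} A \emph{sensor} consists of nonempty compact convex sets $\cQ_0,\cQ_1\subseteq\cQ$ of probability distributions on $\cY$, with $\cQ_0\cap\cQ_1=\emptyset$. In each test the coalition chooses the law of the reading. This law must lie in
\begin{itemize}
\item $\cQ_0$, if no member is connected;
\item $\cQ_1$, if some members remain and all remaining members are connected;
\item $\cQ$, otherwise.
\end{itemize}
Tests of the first two kinds are \emph{forced}. A \emph{strategy} may be randomized. It may depend on $S$, the algorithm, the advice, the entire past, and the members that are connected now. It does not see the rest of the current pool or the operator's unused randomness.

The \emph{ideal sensor} has $\cY=\{0,1\}$. Here $\cQ_0$ and $\cQ_1$ consist of the point masses at $0$ and $1$, and $\cQ$ contains all laws. The ``OR'' rule of~\cite{wwl} is then one particular strategy. General sensors cover false alarms, intermittent misbehavior and quantized power readings.

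\begin{definition}[Sensor constant]
The \emph{Fisher length} of a continuous path $P$ of distributions is the Euclidean length of the curve $(2\sqrt{P_y})_{y\in\cY}$. Let $\Delta$ be the infimum of the Fisher lengths of paths in $\cQ$ from $\cQ_0$ to $\cQ_1$, and put
\[
K\coloneqq 2\pi^2/\Delta^2 .
\]
\end{definition}

We have $\Delta>0$ because $\cQ_0$ and $\cQ_1$ are disjoint and compact. We have $\Delta<\infty$ because each coordinate is monotone along a line segment. For the ideal sensor, $\Delta=\pi$ and $K=2$.

\subsection{Untrusted ML Predictions}

Under a prior $\bp$, driver $i$ belongs to $S$ independently with probability $p_i$. Let
\[
\cP\coloneqq\Big\{\bp\in[0,1/2]^n:\ \sum_i p_i=d\Big\}.
\]
The operator receives advice $\tp\in\cP$. As in~\cite{wwl}, its error is $\KL(\bp,\tp)\coloneqq\sum_i p_i\ln(p_i/\widetilde p_i)$. For $D\in[0,\infty]$, let $\mathcal B(D)\coloneqq\{\bp\in\cP:\KL(\bp,\tp)\le D\}$. Terms with $p_i=0$ are omitted from all sums weighted by $p_i$.

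\subsection{Performance Benchmarks}

\begin{definition}[Safety and cost]
An algorithm is \emph{$\delta$-safe} if, for every coalition $S$ and every strategy, with probability at least $1-\delta$ it stops having expelled exactly $S$. Its cost $T(\mathsf{ALG};\bp)$ is the supremum over strategies of its expected number of tests when $S$ is drawn from $\bp$. The benchmark $T^*(\bp)$ is the infimum of this cost over all $\delta$-safe algorithms, including those designed with knowledge of $\bp$.
\end{definition}

Thus wrong advice may slow a safe algorithm down, but it may not make it expel the wrong drivers. The quantity that takes the place of entropy is
\begin{equation}\label{eq:Lambda}
\Lambda(\bp)\coloneqq\sum_i p_i\sqrt{L_i},\qquad L_i\coloneqq\ln\frac{d}{\delta p_i}.
\end{equation}

\section{Detecting Colluding Users from Ranked Advice}

\subsection{Warm-Up: Why Not Clear Negative Pools?}

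A negative reading says nothing about a pool that omits a remaining member of the coalition. More generally, the standard majority attack from fingerprinting rules out all deterministic algorithms. Take the ideal sensor and $n\ge3$, and let $S$ be any two of the drivers $1,2,3$. Against a deterministic algorithm the coalition can compute the pool. It can therefore report the majority of the three connection bits, which is legal. The three possible coalitions produce the same readings until the algorithm first expels someone or stops. That action is wrong for at least one of them.

The operator must therefore collect statistical evidence, and an informal calculation suggests how long this takes. Suppose that member $j$ has a share $w_j$ of the influence on the reading, with $\sum_j w_j=1$. Evidence against $j$ then grows at a rate proportional to $w_j^2$. If $L_j$ units of evidence are needed to expel $j$, the coalition lasts longest by taking $w_j\propto\sqrt{L_j}$. Its lifetime is then proportional to $(\sum_{j\in S}\sqrt{L_j})^2$.

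\subsection{Our Solution: Thresholds Determined by Ranks}

Sort the drivers by decreasing $\widetilde p_i$, breaking ties arbitrarily. Let $r_i\in[n]$ be the rank of driver $i$, and put
\[
\ell_i\coloneqq\ln(r_i/\delta).
\]
As in universal coding by rank~\cite{elias}, the point is that $r_i\le d/\widetilde p_i$ and $r_i\le n$ hold at the same time.

Fix $\gamma\in(0,1/4)$. Readings are scored by the function in the next lemma, which is proved in Appendix~\ref{app:lemmas}. A dot denotes a derivative.

\begin{lemma}[Score function]\label{lem:score}
There is a $C^1$ function $b:[0,\pi/2]\to\mathbb R^{\cY}$, depending only on the sensor and $\gamma$, such that every $C^1$ path $P:[0,\pi/2]\to\cQ$ from $\cQ_0$ to $\cQ_1$ satisfies
\[
J(P,b)\coloneqq\frac1\pi\int_0^{\pi/2}\sum_y\big(\dot P_y b_y-P_y b_y^2\big)\,d\theta\ \ge\ \frac{1-\gamma}{K}.
\]
For the ideal sensor one may take $b_y(\theta)=(y-\sin^2\theta)/(\sin\theta\cos\theta+\gamma/2)$.
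\end{lemma}

To decide when to stop, we separate $\cQ_0$ from $\cQ_1$ by a hyperplane. This gives $g:\cY\to[-1,1]$ and $g_0>0$ such that $g$ has mean at most $-g_0$ under every law in $\cQ_0$ and at least $g_0$ under every law in $\cQ_1$. For integers $k,m\ge1$, define
\[
v^{(k)}\coloneqq(1+\gamma)^{-k},\qquad
h_{i,k}\coloneqq(1+\gamma)\ell_i+\ln\frac{4k(k+1)}{\gamma},\qquad
n_m\coloneqq\Big\lceil\frac{2}{g_0^2}\ln\frac{2m(m+1)}{\delta}\Big\rceil .
\]

\begin{algorithm}[h]
\caption{Ranked Tracing (\ouralg)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $A_i=V_i=0$ for every driver $i$.
\FOR{epoch $m=1,2,\dots$}
\STATE \textbf{Check:} test the pool of all remaining drivers $n_m$ times. Stop if the readings satisfy $\sum g(y)\le0$.
\FOR{$\lceil n_m/\gamma\rceil$ \emph{random tests}}
\STATE Draw $\theta$ uniformly from $(0,\pi/2)$. Put $u=\sin^2\theta$ and $\sigma=\sin\theta\cos\theta$.
\STATE For each remaining $i$, draw $x_i\sim\mathrm{Bernoulli}(u)$ independently. Connect $\{i:x_i=1\}$ and read $y$.
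\STATE For each remaining $i$, put $U_i=(x_i-u)/\sigma$. Add $U_i b_y(\theta)$ to $A_i$ and $(U_i^2+2)b_y(\theta)^2/3$ to $V_i$.
\STATE Expel each remaining $i$ for which $v^{(k)}A_i-\frac12(v^{(k)})^2V_i\ge h_{i,k}$ for some $k\ge1$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Only the finitely many $k$ with $v^{(k)}A_i\ge1$ need to be examined. The schedule and the bits $x_i$ can be drawn in advance, provided that they are kept secret. The advice enters only through the thresholds.

\section{Theoretical Results}

The sensor is fixed throughout.

\subsection{Expected Cost Analysis}

The first theorem involves no prior and no asymptotics.

\begin{theorem}[Every coalition]\label{thm:upper}
For every $\eps>0$ there are $\gamma$ and $C$, depending only on $\eps$ and the sensor, with the following property. For all $n$, all rankings and all $\delta\in(0,1/2]$, \ouralg is $\delta$-safe. For every coalition $S$ and every strategy, its number of tests $T$ satisfies
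\[
\E[T]\le(K+\eps)\Big(\sum_{j\in S}\sqrt{\ell_j}\Big)^2+C\Big(\ln\frac1\delta+\sum_{j\in S}\ell_j\Big).
\]
\end{theorem}

\subsection{Fundamental Limits}

The converse requires that $\Lambda(\bp)$ is not dominated by a few members of the coalition. We measure this by
\[
\nu(\bp)\coloneqq\frac{\sum_i p_iL_i}{\Lambda(\bp)^2}.
\]
By Cauchy--Schwarz, $\nu(\bp)\ge1/d$, with equality for a uniform prior.

\begin{theorem}[One attack for all algorithms]\label{thm:lower}
For every $\eps>0$ there is $\nu_0>0$, depending only on $\eps$ and the sensor, with the following property. Let $\delta\in(0,1]$ and $\bp\in\cP$ satisfy $\nu(\bp)\le\nu_0$. There is a strategy, independent of the algorithm, such that for $S$ drawn from $\bp$,
\[
\Prob\big[\text{the expelled set equals $S$ at some time within the first }(K-\eps)\Lambda(\bp)^2\text{ tests}\big]\le\eps .
\]
This holds for every adaptive randomized algorithm whose probability of expelling an honest driver is at most $\delta$ for all coalitions and strategies.
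\end{theorem}

For $\delta=1$ the last condition is void, so the theorem includes a strong converse. Together, the two theorems give our main result.

\begin{theorem}[Square-root law and minimax optimality]\label{thm:main}
Let $n\to\infty$, with $\ln n\le d\le n/2$ and $\delta\to0$ at any rate.
\begin{enumerate}
\item[(a)] Uniformly over $\bp\in\cP$,
\[
T^*(\bp)=(K+o(1))\,\Lambda(\bp)^2 .
\]
\item[(b)] Fix $\eps>0$ and take $\gamma$ from Theorem~\ref{thm:upper}. Uniformly over $\tp\in\cP$ and $D\in[0,\infty]$,
\[
\sup_{\bp\in\mathcal B(D)}T(\ouralg;\bp)\le(K+\eps+o(1))\sup_{\bp\in\mathcal B(D)}\Lambda(\bp)^2 .
\]
\end{enumerate}
Consequently, the minimax cost of $\delta$-safe algorithms over $\mathcal B(D)$ is $(K+o(1))\sup_{\bp\in\mathcal B(D)}\Lambda(\bp)^2$.
\end{theorem}

By (a), even an algorithm that is told the true prior has worst-case cost at least $(K-o(1))\sup_{\mathcal B(D)}\Lambda^2$ over the ball. The algorithm in (b) is told only the order of the predictions.

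\section{Best-of-Both-Worlds Performance of \ouralg}

Consistency and robustness are the cases $D=0$ and $D=\infty$ of Theorem~\ref{thm:main}. The following bound interpolates between them for each individual prior.

\begin{corollary}\label{cor:tradeoff}
Under the assumptions of Theorem~\ref{thm:main}(b), uniformly over $\bp,\tp\in\cP$,
\[
T(\ouralg;\bp)\le(K+\eps+o(1))\min\bigg\{\Big(\Lambda(\bp)+\frac{\KL(\bp,\tp)}{2\sqrt{\ln(2d/\delta)}}\Big)^2,\ d^2\ln\frac n\delta\bigg\}.
\]
\end{corollary}

In particular, a prediction error of $o(d\ln d)$ has no first-order effect. With arbitrary advice, the bound matches the optimal cost for the uniform prior.

\textbf{Entropy does not determine the cost.} Let $n=\lfloor e^d\rfloor$ and $\delta=1/d$, with $d$ a large integer. The first prior spreads mass $d-d^{3/4}$ evenly over $2d$ drivers and mass $d^{3/4}$ evenly over the others. The second spreads mass $d$ evenly over $\lceil\exp(d^{3/4})\rceil$ drivers. Both have entropy $(1+o(1))d^{7/4}$ nats. By Theorem~\ref{thm:main}, their optimal costs are $(K+o(1))d^{5/2}$ and $(K+o(1))d^{11/4}$, respectively.

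\textbf{Noisy alarms and intermittent drivers.} Suppose that a binary alarm sounds with probability at most $\beta_0$ when no member is connected. Suppose that it sounds with probability at least $\beta_1>\beta_0$ when all remaining members are. The curve $2\sqrt P$ lies on a circle of radius $2$, so
\[
K=\frac{\pi^2}{2\big(\arcsin\sqrt{\beta_1}-\arcsin\sqrt{\beta_0}\big)^2}.
\]

\section{Conclusion}

For independent priors in the regime of Theorem~\ref{thm:main}, expelling a colluding set of drivers takes $(K+o(1))\Lambda(\bp)^2$ tests. The ranking of the predictions suffices to approach the minimax cost at every error level.

Two questions remain. Theorem~\ref{thm:upper} applies to correlated coalitions, but it need not be optimal for them. We also do not determine the leading constant when $\nu(\bp)$ stays bounded away from zero, as it does for bounded $d$.

\appendix

\section{Useful Lemmas}\label{app:lemmas}

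We use three standard results.
\begin{itemize}
\item \emph{Ville's inequality.} A nonnegative supermartingale started at $1$ ever reaches $e^h$ with probability at most $e^{-h}$.
\item \emph{The Azuma--Hoeffding inequality.} Suppose that each of $m$ adapted variables has, given the past, mean at most $0$ and range in an interval of length $l$. Their sum is at least $ma>0$ with probability at most $\exp(-2ma^2/l^2)$.
\item \emph{Sion's theorem}~\cite{sion}. Let $X$ and $Y$ be convex subsets of topological vector spaces, with $X$ compact. If $F$ is convex and continuous in $x$, and concave and continuous in $y$, then $\sup_y\min_xF=\min_x\sup_yF$.
\end{itemize}

\begin{lemma}[Delyon~\cite{delyon}]\label{lem:delyon}
For all real $z$, $\exp(z-z^2/6)\le1+z+z^2/3$.
\end{lemma}

\begin{proof}
The function $\ln(1+z+z^2/3)-z+z^2/6$ vanishes at $0$. Its derivative is $z^3/(9+9z+3z^2)$, which has the sign of $z$.
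\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Let $X$ consist of the triples $(P,P^0,P^1)$ with $P\in L^2([0,\pi/2];\cQ)$, $P^0\in\cQ_0$ and $P^1\in\cQ_1$. It is convex and weakly compact. For $b\in C^1$, put
\[
\Gamma(b)=\langle P^1,b(\pi/2)\rangle-\langle P^0,b(0)\rangle-\int\langle P,\dot b\rangle\,d\theta,
\qquad \|b\|_P^2=\int\sum_yP_yb_y^2\,d\theta .
\]
The function $F=(\Gamma(b)-\|b\|_P^2)/\pi$ is affine and weakly continuous on $X$, and it is concave and continuous in $b$. For a $C^1$ path together with its endpoints, integration by parts gives $F=J(P,b)$. By Sion's theorem, it suffices to show that $V\coloneqq\sup_bF\ge1/K$ at every point of $X$.

Assume $V<\infty$. Optimizing over scalar multiples of $b$ gives $\Gamma(b)^2\le4\pi V\|b\|_P^2$. By the Riesz representation theorem, there is $\psi$ with $\|\psi\|_P^2\le4\pi V$ such that
\[
\Gamma(b)=\int\sum_yP_y\psi_yb_y\,d\theta\qquad\text{for all }b\in C^1.
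\]
Taking $b$ supported in $(0,\pi/2)$ shows that $P$ agrees almost everywhere with an absolutely continuous path satisfying $\dot P_y=P_y\psi_y$. This path lies in $\cQ$ because $\cQ$ is closed. Taking general $b$ shows that its endpoints are $P^0$ and $P^1$.

For $\eta>0$, the curve $(2\sqrt{P_y+\eta})_y$ has speed at most $(\sum_yP_y\psi_y^2)^{1/2}$. Its length is therefore at most $\sqrt{\pi/2}\,\|\psi\|_P\le\pi\sqrt{2V}$. Length is lower semicontinuous under uniform convergence, so $\Delta\le\pi\sqrt{2V}$. This says that $V\ge1/K$.

For the explicit formula, write $u=\sin^2\theta$, $\sigma=\sin\theta\cos\theta$, $\gamma'=\gamma/2$ and $P_1=u+f$. Then $f$ vanishes at both endpoints and $\dot\sigma=1-2u$. The integrand of $J$ equals
\[
\frac{2\sigma+\dot f}{\sigma+\gamma'}-\frac{\sigma^2+f\dot\sigma}{(\sigma+\gamma')^2}
=1-\frac{\gamma'^2}{(\sigma+\gamma')^2}+\frac{d}{d\theta}\,\frac{f}{\sigma+\gamma'} .
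\]
Since $\sigma\ge\frac2\pi\min\{\theta,\pi/2-\theta\}$, we have $\int\gamma'^2(\sigma+\gamma')^{-2}d\theta\le\pi\gamma'$. Hence $J\ge1/2-\gamma'=(1-\gamma)/2$.
\end{proof}

\begin{lemma}[Smooth path]\label{lem:path}
For all sufficiently small $\eps>0$ there are a $C^1$ map $H:\mathbb R\to\cQ$ and a constant $C$ with the following properties. The map equals a fixed law $H^0\in\cQ_0$ on $(-\infty,5\eps]$ and a fixed law $H^1\in\cQ_1$ on $[\pi/2-5\eps,\infty)$. Moreover,
\[
|\dot H_y|\le CH_y^{3/4},\qquad\sum_{y:H_y>0}\frac{\dot H_y^2}{H_y}\le(1+O(\eps))\frac8K .
\]
\end{lemma}

\begin{proof}
Take a path $P$ in $\cQ$ from $\cQ_0$ to $\cQ_1$ of Fisher length at most $(1+\eps)\Delta$. Parametrize it so that $\xi=2\sqrt P$ has constant speed on $[6\eps,\pi/2-6\eps]$, and extend it by constants. Almost everywhere,
\[
|\dot\xi|^2\le(1+O(\eps))\,4\Delta^2/\pi^2=(1+O(\eps))\,8/K.
\]
Let $H=k*P$, where $k$ is the probability density proportional to $(1-z^2/\eps^2)_+^4$. By convexity $H$ lies in $\cQ$, and it is constant on the two stated half-lines.

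Since $|\dot k|\le Ck^{3/4}$ and $P_y\le P_y^{3/4}$, Jensen's inequality gives
\[
|\dot H_y(\varphi)|\le C\int_{-\eps}^{\eps}\big(k(z)P_y(\varphi-z)\big)^{3/4}dz\le C'H_y(\varphi)^{3/4}.
\]
Also $\dot H_y=k*(\sqrt{P_y}\,\dot\xi_y)$, so Cauchy--Schwarz gives $\dot H_y^2\le H_y\cdot(k*\dot\xi_y^2)$. Dividing by $H_y$ and summing over $y$ completes the proof.
\end{proof}

The last lemma uses the least concave majorant, as in~\cite{grenander}.

\begin{lemma}[Monotone prior]\label{lem:monotone}
For all $\bp,\tp\in\cP$ there is $\bp'\in\cP$ such that $\KL(\bp',\tp)\le\KL(\bp,\tp)$ and $\sum_ip_i\sqrt{\ell_i}\le\Lambda(\bp')$.
\end{lemma}

\begin{proof}
Number the drivers by rank. Let $F(r)=\sum_{i\le r}p_i$, let $F'$ be its least concave majorant on $\{0,\dots,n\}$, and put $p'_r=F'(r)-F'(r-1)$. The points where $F'=F$ cut $[n]$ into intervals, and on each interval $\bp'$ is the average of $\bp$. Hence $\bp'\in\cP$, and $\sum p'_i\ln p'_i\le\sum p_i\ln p_i$ by Jensen's inequality. Since $F'\ge F$ and $\ln(1/\widetilde p_i)$ is nondecreasing, we also have $\sum p'_i\ln(1/\widetilde p_i)\le\sum p_i\ln(1/\widetilde p_i)$. This proves the first claim.

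Consider one of the intervals, with right endpoint $r$. As $\bp'$ is nonincreasing, its common value there is at most $d/r$. The contribution of the interval to $\Lambda(\bp')$ is therefore at least its mass times $\sqrt{\ln(r/\delta)}$. This is at least its contribution to $\sum_ip_i\sqrt{\ell_i}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Constants $C$ depend only on the sensor and $\gamma$. Write $G_i(v)=vA_i-v^2V_i/2$. This quantity is frozen when $i$ is expelled or the algorithm stops. In a random test, with $z=vU_ib_y(\theta)$, its increment is
\begin{equation}\label{eq:increment}
z-z^2/6-v^2b_y(\theta)^2/3\ \le\ 3/2 .
\end{equation}

\paragraph{Step 1: errors.}
Let $i$ be honest. Given the past, $\theta$ and $y$, the bit $x_i$ is still Bernoulli$(u)$, so $U_i$ has mean $0$ and variance $1$. By Lemma~\ref{lem:delyon}, $\exp G_i(v)$ is a supermartingale for each $v$. By Ville's inequality, the probability that some honest driver is ever expelled is at most
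\[
\sum_{i,k}e^{-h_{i,k}}\le\frac\gamma4\sum_{r\ge1}\Big(\frac\delta r\Big)^{1+\gamma}\le\frac\delta2 .
\]
In a check, every reading has a law in $\cQ_1$ if some member remains, and in $\cQ_0$ otherwise. By Azuma--Hoeffding, check $m$ decides wrongly with conditional probability at most $\exp(-n_mg_0^2/2)\le\delta/(2m(m+1))$. So the algorithm stops too early with probability at most $\delta/2$. Safety follows once we show that $\E T<\infty$.

\paragraph{Step 2: drift.}
Let $\|b\|=\max_{y,\theta}|b_y(\theta)|$, and choose $v_*\in(0,1/2]$ with $\|b\|^2v_*^{1/4}\le\gamma/K$. Put $\lambda=\sum_{j\in S}\sqrt{\ell_j}$. For $j\in S$, let $v_j=v^{(k_j)}$ be the largest grid value not exceeding $\min\{v_*,\sqrt{\ell_j}/\lambda\}$. Then $\sum_{j\in S}v_j\le1$. Consider the potential
\[
\Phi=\sum_{j\in S}G_j(v_j)/v_j .
\]
Condition on the past before a random test in which the set $S^\circ$ of remaining members is nonempty. The increment of $\Phi$ is
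\begin{equation}\label{eq:drift}
b_y\sum_{j\in S^\circ}U_j-\frac{b_y^2}{2}\sum_{j\in S^\circ}v_j-\frac{b_y^2}{6}\sum_{j\in S^\circ}v_j(U_j^2-1).
\end{equation}
Let $Q^x$ be the law of the reading when the members' bits are $x\in\{0,1\}^{S^\circ}$. It does not depend on $\theta$. Given $\theta$, the reading has law
\[
P(\theta)=\sum_xu^{|x|}(1-u)^{|S^\circ|-|x|}\,Q^x .
\]
This is a smooth path in $\cQ$ from $\cQ_0$ to $\cQ_1$. Differentiating, and using $\dot u=2\sigma$ and $\sigma^2=u(1-u)$, gives
\[
\dot P_{y'}=2\,\E\Big[\mathbf 1_{y=y'}\sum_{j\in S^\circ}U_j\ \Big|\ \theta\Big].
\]
Hence the first two terms of~\eqref{eq:drift} together have expectation at least $J(P,b)\ge(1-\gamma)/K$.

For the third term, note that the $U_j$ are independent given $\theta$, with $\E U_j^2=1$ and $\E U_j^4\le\sigma^{-2}$. Therefore
\[
\E\Big[\Big|\sum_{j\in S^\circ}v_j(U_j^2-1)\Big|\ \Big|\ \theta\Big]\le\min\{2,\sqrt{v_*}/\sigma\}\le\sqrt2\,v_*^{1/4}\sigma^{-1/2}.
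\]
From $\sigma\ge\frac2\pi\min\{\theta,\pi/2-\theta\}$ we get $\E\sigma^{-1/2}\le2\sqrt2$. So the third term has expected absolute value at most $\frac23\|b\|^2v_*^{1/4}\le\gamma/K$. The drift of $\Phi$ is thus at least $(1-2\gamma)/K$.

\paragraph{Step 3: random tests.}
Let $N$ be the number of random tests that begin while some member remains. By~\eqref{eq:increment} and the expulsion rule, $G_j(v_j)\le h_{j,k_j}+3/2$ at all times. Summing the drift up to a finite time and using monotone convergence gives
\[
\frac{1-2\gamma}{K}\,\E N\le\sum_{j\in S}\frac{h_{j,k_j}+3/2}{v_j}.
\]
We have $1/v_j\le(1+\gamma)(\lambda/\sqrt{\ell_j}+1/v_*)$. Since $\ell_j\ge\ln2$, we also have $k_j\le C\ln(\lambda+3)$ and $|S|\le2\lambda$. The right side above is therefore at most
\[
(1+\gamma)^2\lambda^2+C\sum_{j\in S}\ell_j+C\big(1+\ln\ln(\lambda+3)\big)\,\lambda\Big(1+\sum_{j\in S}\ell_j^{-1/2}\Big).
\]
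Let $\lambda>1$. Ranks are distinct, so at most $\sqrt\lambda$ members have $\ell_j<\frac12\ln\lambda$. The other members satisfy $\ell_j^{-1/2}\le2\sqrt{\ell_j}/\ln\lambda$. Hence $\sum_j\ell_j^{-1/2}\le2\sqrt\lambda+2\lambda/\ln\lambda$, and the last term in the display is $o(\lambda^2)$ as $\lambda\to\infty$. That term is also bounded when $\lambda$ is bounded, so it is at most $\gamma\lambda^2+C$. We obtain
\begin{equation}\label{eq:EN}
\E N\le(1+O(\gamma))K\lambda^2+C\Big(1+\sum_{j\in S}\ell_j\Big),
\end{equation}
with an absolute constant in $O(\gamma)$.

\paragraph{Step 4: all tests.}
Let $m_*$ be the number of epochs at whose start some member remains. Every random test in an epoch before $m_*$ is counted in $N$. These epochs therefore contain at most $(1+\gamma)N$ tests, and $m_*\le N+1$.

After epoch $m_*$, either the algorithm has stopped or no member remains. In the second case, each further check stops it with conditional probability at least $1/2$. The expected number of tests from epoch $m_*$ onward is thus at most
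\[
C\,\E\ln\big((N+2)/\delta\big)\le\gamma\,\E N+C'\ln(1/\delta).
\]
Combining this with~\eqref{eq:EN} and taking $\gamma$ small proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We prove the theorem for small $\eps$, with $K-O(\eps)$ in place of $K-\eps$. This suffices. Constants in $O(\cdot)$ depend only on the sensor, while constants $C$ may also depend on $\eps$. The notation $o(1)$ refers to $\nu=\nu(\bp)\to0$ with $\eps$ fixed, uniformly in everything else. After deleting readings that are impossible under all of $\cQ$, convexity provides a law $Q^\circ\in\cQ$ with full support.

The idea is to show that, for most members $j$, the coalition without $j$ could have produced the same readings with comparable probability. Expelling $j$ early would then risk expelling an honest driver.

\subsection{Weights and Constants}

Since $d\ge1/\nu$ and $L_i\ge\ln(2d)$, all the $L_i$ tend to infinity uniformly. For $p_i>0$, define
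\[
a_i=\lfloor\sqrt{L_i}\rfloor,\qquad
\bar\Lambda=\sum_ip_ia_i=(1-o(1))\Lambda(\bp),\qquad
w_i=a_i/\bar\Lambda .
\]
We call $w_i$ the \emph{weight} of $i$. We have $\sum_ip_iw_i=1$ and $\sum_ip_iw_i^2\le2\nu$.

Call $S$ \emph{regular} if its total weight lies in $[1-\eps,1+\eps]$. By Chebyshev's inequality, $S$ is regular with probability $1-o(1)$. Call $i$ \emph{light} if $w_i\le\sqrt\nu$. Then
\begin{equation}\label{eq:heavy}
\sum_{i\text{ not light}}p_iw_i\le2\sqrt\nu .
\end{equation}

Put $\eta=\sin^2\eps$ and $\vartheta(x)=\arcsin\sqrt{\eta+(1-2\eta)x}$. This function is smooth and increasing on $[0,1]$, and
\begin{equation}\label{eq:angle}
\vartheta(0)=\eps,\qquad\vartheta(1)=\pi/2-\eps,\qquad4\dot\vartheta(x)^2\,x(1-x)\le1 .
\end{equation}
Let $B=4\max\dot\vartheta^2$, so that $B\ge4$, and let $\zeta=\eps/B$. Choose an integer $M$ such that
\[
2\exp\big(-M\eps^2/(18B^2)\big)\le\eps\zeta/2,
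\]
and put $\kappa=\eps2^{-M}$. The horizon is
\[
T_0=M\big\lfloor(1-c\eps)K\bar\Lambda^2/M\big\rfloor ,
\]
where $c$ depends only on the sensor and is fixed below. We divide the first $T_0$ tests into $M$ \emph{phases} of equal length. If the algorithm stops earlier, we pad its run with empty pools. After the horizon, the strategies below continue in any legal way.

\subsection{The Attack}

Each member carries a binary \emph{label}, initially empty, which gains one bit at the end of each phase. In phase $m$, the members with label $s\in\{0,1\}^{m-1}$ form a group $\mathcal G_s$. Let $W_s$ be its weight and put $\widehat W_s=\kappa\lfloor W_s/\kappa\rfloor$. The group is \emph{active} if $\widehat W_s>0$. Expelled members stay in their groups and have connection bit $x_i=0$.

In each test, the coalition computes
\begin{equation}\label{eq:phi}
\bar x_s=\frac1{W_s}\sum_{i\in\mathcal G_s}w_ix_i\quad\text{for active }s,
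\qquad
\varphi=\sum_{s\text{ active}}\widehat W_s\,\vartheta(\bar x_s).
\end{equation}
In a forced test it uses the appropriate law $H^0$ or $H^1$ from Lemma~\ref{lem:path}. Otherwise it uses $H(\varphi)$. This strategy is legal.

The \emph{exposure} of $i\in\mathcal G_s$ in the test is
\[
e_i=4\dot\vartheta(\bar x_s)^2(x_i-\bar x_s)^2\in[0,B]
\]
if $s$ is active, and $e_i=0$ otherwise. By~\eqref{eq:angle},
\begin{equation}\label{eq:fair}
\sum_{i\in\mathcal G_s}w_ie_i\le W_s .
\end{equation}
Let $\bar e_{i,m}$ be the average exposure of $i$ in phase $m$. At the end of that phase, each member $i$ independently appends to its label a bit $c_{i,m}$, which equals $1$ with probability
\[
q_{i,m}=(1+\bar e_{i,m}/B)/3\in[1/3,2/3].
\]

\subsection{Exposure Is Balanced}

Let $\mu$ be the following probability law. Choose a pair $(S,j)$ with $j\in S$, with probability $\Prob(S)w_j$. Then run the algorithm against the attack of $S$. These probabilities sum to $\sum_jp_jw_j=1$. Write $e_{j,t}$ for the exposure of $j$ in test $t$.

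\begin{lemma}\label{lem:balance}
$\mu\big(\sum_{t\le T_0}e_{j,t}>(1+\eps)T_0\big)\le\eps\zeta/2$.
\end{lemma}

\begin{proof}
Put $q_*=(1+1/B)/3$. For a string $s$ of length $m-1$, inequality~\eqref{eq:fair} gives
\[
\mu(j\in\mathcal G_s,\ c_{j,m}=1)=\E\sum_{i\in\mathcal G_s}w_iq_{i,m}\le q_*\,\E W_s=q_*\,\mu(j\in\mathcal G_s).
\]
Here $\E$ refers to the run with $S$ drawn from $\bp$. Thus, under $\mu$, each bit of $j$ has mean at most $q_*$ when we condition only on the earlier bits of $j$.

Separately, for each fixed $(S,j)$, the variables $q_{j,m}-c_{j,m}$ are martingale differences with respect to the whole run. By Azuma--Hoeffding, each of the events
\[
\sum_m(c_{j,m}-q_*)\ge\frac{M\eps}{6B},\qquad\sum_m(q_{j,m}-c_{j,m})\ge\frac{M\eps}{6B}
\]
has $\mu$-probability at most $\exp(-M\eps^2/(18B^2))$. Outside both events, $\sum_m(q_{j,m}-q_*)\le M\eps/(3B)$. This says that $\sum_m\bar e_{j,m}\le(1+\eps)M$.
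\end{proof}

\subsection{A Decoy Strategy}

We now define a strategy by which a coalition $S'$ imitates a coalition with one more member. It is essential that the strategy does not depend on who that member is.

At the start, the \emph{decoy} draws an integer $a\ge1$ with probability $2^{-a}$ and sets $\rho=\min\{1/2,\ \eps^2(a/\bar\Lambda)^2\}$. For every string $s$ of length less than $M$, it also guesses $\widehat W_s$ independently and uniformly from $\kappa\mathbb Z\cap[0,2]$.

It then runs the attack with its own members and with the guessed values $\widehat W_s$. It takes the average of an empty active group to be $0$. In unforced tests it replaces $H$ by
\[
\widetilde H=(1-\rho)H+\rho Q^\circ .
\]
In forced tests it still uses $H^0$ or $H^1$, so the decoy is legal. Let $\mathcal F_j$ be the event that $j$ is the first honest driver to be expelled. These events are disjoint, so the hypothesis on the algorithm gives
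\begin{equation}\label{eq:safe}
\sum_{j\notin S'}\Prob^{\mathrm{decoy}}_{S'}(\mathcal F_j)\le\delta .
\end{equation}

Fix a regular $S$ and a light $j\in S$. Put $S'=S\setminus\{j\}$ and $\rho=\eps^2w_j^2$. Along a run of the attack of $S$, let $\bar x'_s$, $\varphi'$ and $e'_i$ be the quantities obtained by deleting $j$ from its group, while keeping all other labels and all $\widehat W_s$.

Let $P_t$ be the law of reading $t$ under the attack. Let $Q_t$ be the corresponding law of the decoy. That is, $Q_t$ is $H^0$ or $H^1$ if the test is forced for $S'$, and it is $\widetilde H(\varphi')$ otherwise. Call a test \emph{early} if, when it begins, $j$ has not been expelled and the expelled members have total weight at most $\zeta$.

\begin{lemma}\label{lem:onestep}
In every test, $|e_i-e'_i|\le Cw_j$ for all $i\in S'$. In every early test $t$,
\[
\sum_{y:P_t(y)>0}P_t(y)\Big(\frac{P_t(y)}{Q_t(y)}\Big)^{\eps}\le\exp(\eps\,\alpha_t),
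\qquad
\alpha_t\coloneqq\frac{w_j^2}{K}\big((1+c_0\eps)e_{j,t}+c_0\eps\big),
\]
where $c_0$ depends only on the sensor.
\end{lemma}

\begin{proof}
If the group $s$ of $j$ is inactive, deleting $j$ changes neither $\varphi$ nor any exposure. Otherwise $W_s\ge\kappa$ and $w_j=o(1)$, and
\[
\bar x_s-\bar x'_s=\frac{w_j(x_j-\bar x_s)}{W_s-w_j}.
\]
The first claim follows because $\vartheta$ is smooth. Since $\widehat W_s/(W_s-w_j)\le1+o(1)$, Taylor's theorem also gives
\begin{equation}\label{eq:shift}
(\varphi-\varphi')^2\le\tfrac14w_j^2\,(e_{j,t}+o(1)).
\end{equation}

\emph{Tests that are forced for $S'$.} In an early test, $S'$ still has remaining members. If none of them is connected, the connected members of $S$ have weight at most $w_j$. Hence
\[
\varphi\le\eps(1+\eps)+\tfrac12\sqrt B\,w_j\le5\eps .
\]
If all of them are connected, the disconnected members of $S$ have weight at most $\zeta+w_j\le2\zeta$. Since $\sum_s\widehat W_s\ge1-\eps-2^M\kappa=1-2\eps$, we get
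\[
\varphi\ge(1-2\eps)(\pi/2-\eps)-\sqrt B\,\zeta\ge\pi/2-5\eps .
\]
In both cases $H(\varphi)$ is the forced law. An early test that is forced for $S$ is forced in the same way for $S'$. Therefore $P_t=H(\varphi)$ in every early test. If the test is forced for $S'$, then $P_t=Q_t$ and the inequality is trivial.

\emph{Other tests.} By Lemma~\ref{lem:path},
\[
\Big|\frac{d}{d\varphi}\ln\widetilde H_y\Big|\le C\widetilde H_y^{-1/4}\le C'\rho^{-1/4}\le C''w_j^{-1/2}.
\]
By~\eqref{eq:shift}, each $\widetilde H_y$ therefore varies by a factor $1+o(1)$ between $\varphi'$ and $\varphi$. The second bound of Lemma~\ref{lem:path} also holds for $\widetilde H$, because $\widetilde H\ge(1-\rho)H$. Applying Cauchy--Schwarz on the interval between $\varphi'$ and $\varphi$ gives
\[
\chi^2\coloneqq\sum_y\frac{(\widetilde H_y(\varphi)-\widetilde H_y(\varphi'))^2}{\widetilde H_y(\varphi')}
\le(1+O(\eps))\frac8K(\varphi-\varphi')^2
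\le(1+O(\eps))\frac{2w_j^2}{K}(e_{j,t}+o(1)).
\]
Now use $P_t\le\widetilde H(\varphi)/(1-\rho)$, and expand $z\mapsto z^{1+\eps}$ at $1$. The linear terms cancel, and the sum in the lemma is at most
\[
(1-\rho)^{-1-\eps}\sum_y\widetilde H_y(\varphi')\Big(\frac{\widetilde H_y(\varphi)}{\widetilde H_y(\varphi')}\Big)^{1+\eps}
\le e^{4\rho}\Big(1+(1+o(1))\frac{\eps(1+\eps)}2\chi^2\Big).
\]
Substituting $\rho=\eps^2w_j^2$ and the bound on $\chi^2$ proves the claim.
\end{proof}

Let $R_t$ be the product of $P_{t'}(y_{t'})/Q_{t'}(y_{t'})$ over the early tests $t'\le t$. Both $\alpha_t$ and whether test $t$ is early are determined before reading $t$ is drawn. By Lemma~\ref{lem:onestep}, the process $R_t^\eps\exp(-\eps\sum_{t'\le t}\alpha_{t'})$ is a supermartingale under the attack. By Ville's inequality, except with probability $\exp(-\eps^2a_j^2)=o(1)$,
\[
\ln R_t\le\eps a_j^2+\sum_{t'\le T_0}\alpha_{t'}\qquad\text{for all }t\le T_0 .
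\]
If the total exposure of $j$ is at most $(1+\eps)T_0$, the last sum is at most
\[
(1+O(\eps))\,w_j^2T_0/K\le(1+O(\eps))(1-c\eps)\,a_j^2 .
\]
Fix $c$ so that this is at most $(1-2\eps)a_j^2$. Using~\eqref{eq:heavy} and Lemma~\ref{lem:balance}, we conclude that
\begin{equation}\label{eq:bad}
\mu\Big(S\text{ is regular, and either $j$ is not light or }\max_{t\le T_0}R_t>e^{(1-\eps)a_j^2}\Big)\le\frac{\eps\zeta}2+o(1).
\end{equation}

\subsection{Change of Measure}

Say that $j\in S$ is \emph{caught early} if it is expelled after some number $\tau\le T_0$ of tests, no honest driver was expelled before it, and the members expelled before it have total weight at most $\zeta$. In that case all of the tests $1,\dots,\tau$ are early. For regular $S$ and light $j\in S$, let $\mathcal E_j$ be the event that $j$ is caught early and $R_\tau\le\exp((1-\eps)a_j^2)$.

\begin{lemma}\label{lem:change}
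$\Prob^{\mathrm{attack}}_S(\mathcal E_j)\le\exp\big((1-\eps)a_j^2+Ca_j\big)\,\Prob^{\mathrm{decoy}}_{S\setminus\{j\}}(\mathcal F_j)$.
\end{lemma}

\begin{proof}
Fix the algorithm's random choices, so that the readings determine all pools and expulsions. Describe an outcome in $\mathcal E_j$ by a record $\omega$. It consists of the readings $y_1,\dots,y_\tau$ and the label bits drawn before test $\tau$. Let $\omega'$ be this record with the bits of $j$ deleted.

With probability at least $2^{-a_j}/C$, the decoy draws $a=a_j$ and correctly guesses all values $\widehat W_s$ that occur in $\omega$. Condition on this. We compare the probability of $\omega$ under the attack with that of $\omega'$ under the decoy, factor by factor.
\begin{itemize}
\item The readings contribute the ratio $R_\tau$.
\item The bits of $j$ contribute a factor of at most $1$.
\item Every other label bit contributes a ratio of at most $1+Cw_j$. This follows from Lemma~\ref{lem:onestep}, since both of its values have probability at least $1/3$.
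\end{itemize}
There are at most $M|S|$ bits of the last kind, and regularity gives
\[
|S|\,w_j\le\Big(\sum_{i\in S}a_i\Big)\frac{a_j}{\bar\Lambda}\le2a_j.
\]
Removing the conditioning, we obtain
\[
\Prob^{\mathrm{attack}}_S(\omega)\le\exp\big((1-\eps)a_j^2+Ca_j\big)\,\Prob^{\mathrm{decoy}}_{S\setminus\{j\}}(\omega').
\]

Each $\omega'$ arises from at most $2^M$ records $\omega$. Distinct records $\omega'$ describe disjoint events, because each ends when $j$ is expelled. In each of them, $j$ is the first expelled driver outside $S\setminus\{j\}$. Summing over $\omega$ and averaging over the algorithm's choices proves the lemma.
\end{proof}

Independence and $p_j\le1/2$ give $\Prob(S)\le2p_j\,\Prob(S\setminus\{j\})$. Also $p_je^{a_j^2}\le d/\delta$ by~\eqref{eq:Lambda}, and $w_jd\le a_j$ because $\bar\Lambda\ge d$. Let $a_{\min}=\min_ia_i$, which tends to infinity. By Lemma~\ref{lem:change} and~\eqref{eq:safe},
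\begin{align*}
\mu(S\text{ regular},\ j\text{ light},\ \mathcal E_j)
&\le\sum_{S'}\Prob(S')\sum_{j\notin S'}2p_jw_j\,e^{(1-\eps)a_j^2+Ca_j}\,\Prob^{\mathrm{decoy}}_{S'}(\mathcal F_j)\\
&\le\sup_{a\ge a_{\min}}2a\,e^{Ca-\eps a^2}=o(1).
\end{align*}
Together with~\eqref{eq:bad}, this gives
\[
\E\Big[\mathbf 1_{S\text{ regular}}\sum_{j\text{ caught early}}w_j\Big]
=\mu(S\text{ regular},\ j\text{ caught early})\le\frac{\eps\zeta}2+o(1).
\]

Suppose that $S$ is regular and that the expelled set equals $S$ at some time within $T_0$ tests. List the members in order of expulsion, stopping when their total weight first exceeds $\zeta$. Every listed member is caught early, so the sum inside the expectation exceeds $\zeta$. By Markov's inequality, this has probability at most $\eps/2+o(1)$. Irregular coalitions add only $o(1)$. Since $T_0\ge(K-O(\eps))\Lambda(\bp)^2$ for small $\nu$, the theorem follows. \qed

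\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:tradeoff}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every $\bp\in\cP$, the distribution $\bp/d$ has entropy at most $\ln n$, so $\sum_ip_iL_i\le d\ln(n/\delta)$. Also $\Lambda(\bp)^2\ge d^2\ln(2d/\delta)$. Since $n\ge2d$ and $d\ge\ln n$,
\begin{equation}\label{eq:nu}
\nu(\bp)\le\frac{d\ln(n/\delta)}{d^2\ln(2d/\delta)}\le\frac{\ln n}{d\ln(2d)}\le\frac1{\ln(2d)}\longrightarrow0 .
\end{equation}
Thus Theorem~\ref{thm:lower} applies for each fixed $\eps$ and all large $n$. It shows that every $\delta$-safe algorithm has cost at least $(1-\delta-\eps)(K-\eps)\Lambda(\bp)^2$. This gives the lower bound in (a).

For the upper bounds, independence gives
\[
\E\Big(\sum_{j\in S}\sqrt{\ell_j}\Big)^2\le\Big(\sum_ip_i\sqrt{\ell_i}\Big)^2+\sum_ip_i\ell_i .
\]
Moreover, $\sum_ip_i\ell_i\le d\ln(n/\delta)$. By Theorem~\ref{thm:upper} and the estimate in~\eqref{eq:nu},
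\begin{equation}\label{eq:avg}
T(\ouralg;\bp)\le(K+\eps)\Big(\sum_ip_i\sqrt{\ell_i}\Big)^2+o\big(d^2\ln(2d/\delta)\big).
\end{equation}
If $\bp\in\mathcal B(D)$, Lemma~\ref{lem:monotone} bounds the sum in~\eqref{eq:avg} by $\Lambda(\bp')$ for some $\bp'\in\mathcal B(D)$. The error term is $o(\Lambda(\bp')^2)$. This proves (b).

Taking $\tp=\bp$ and $D=0$ gives the upper bound in (a), since $\mathcal B(0)=\{\tp\}$ and $\eps$ is arbitrary. The minimax statement follows from (a) and (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
The second term of the minimum follows from~\eqref{eq:avg} and $\ell_i\le\ln(n/\delta)$. For the first, assume $\KL(\bp,\tp)<\infty$. The inequality $r_i\le d/\widetilde p_i$ gives $\ell_i\le L_i+\ln(p_i/\widetilde p_i)$. Since $L_i\ge\ln(2d/\delta)$,
\[
\sqrt{\ell_i}\le\sqrt{L_i}+\frac{(\ln(p_i/\widetilde p_i))_+}{2\sqrt{\ln(2d/\delta)}} .
\]
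Moreover,
\[
\sum_ip_i\big(\ln(p_i/\widetilde p_i)\big)_+=\KL(\bp,\tp)+\sum_ip_i\big(\ln(\widetilde p_i/p_i)\big)_+\le\KL(\bp,\tp)+d .
\]
Finally, $d/\sqrt{\ln(2d/\delta)}\le\Lambda(\bp)/\ln(2d/\delta)=o(\Lambda(\bp))$. Substituting these bounds into~\eqref{eq:avg} completes the proof.
\end{proof}

\end{document}
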